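\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\renewcommand{\baselinestretch}{1.3}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{{\sc A Half-Variance Law for Functional Kernel Prediction of
Continuous-time Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional kernel methods predict the next segment of a continuous-time
process by averaging, or resampling, the successors of past segments that
resemble the last one. We determine what they converge to under stochastic
volatility. The variance is a stationary mixing scalar diffusion, independent
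of the driving noise, and the drift is a bounded function of time and
variance. The segments are increment curves, observed continuously and
compared in $L^2$. For all weights that decrease with the distance and
localize, the selected segments have asymptotically exactly \emph{half} the
variance of the last one, also at the forecast origin. If the largest weight
also tends to zero, the forecast therefore converges to the correct forecast
for the wrong state. The limiting coverage of nominal 95\% resampling intervals
tends to 83.4\% as the horizon shrinks. Searching for analogues of $\sqrt2$
times the last segment restores consistency and exact coverage. We also treat
the multiscale distance of Antoniadis, Paparoditis and Sapatinas, with
piecewise linear wavelets and a log-normal autoregressive variance that is
constant on each segment. With $n$ segments and $P_n\to\infty$ measurements
per segment, weights of the above kind can then give valid intervals if and
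only if $P_n=o(\log n)$.

\bigskip
{\em Some key words:} {\sc Analogue Forecasting; Continuous-Time Prediction;
Functional Kernel Regression; Nearest Neighbours; Prediction Intervals; Small
Ball Probabilities; Stochastic Volatility; Wavelets}
\end{abstract}

\section{{\sc INTRODUCTION}}

A record of a real-valued process $X$ on $[0,n]$ is often used to forecast its
whole path on $[n,n+1]$, the unit of time being a day or some other natural
period. Cutting the record at the integers and removing the initial levels
gives the curves
\begin{equation}\label{eq:seg}
Z_i(t)=X(i-1+t)-X(i-1),\qquad t\in[0,1],\quad i=1,2,\ldots,
\end{equation}
and the task is to predict $Z_{n+1}$. Linear methods are treated by Bosq
(2000). The nonparametric alternative goes back to the \emph{analogues} of
Lorenz (1969): find past curves $Z_m$ close to $Z_n$, and look at what came
next. Antoniadis, Paparoditis \& Sapatinas (2005) measure closeness by a
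wavelet distance, predict by a kernel-weighted mean of the successors
$Z_{m+1}$, and obtain prediction intervals by resampling them. Their
justification works at a fixed resolution of $P$ values per curve. They note
that the rate deteriorates as $P$ grows, and leave the infinite-dimensional
problem open.

Two kinds of results are available for that problem. Kernel estimates are
consistent when the conditional law of the response is continuous in the
conditioning curve (see, e.g., Masry, 2005; Ferraty \& Vieu, 2006). Without
continuity, consistency is tied to the Lebesgue density theorem (Abraham, Biau
\& Cadre, 2006; C\'erou \& Guyader, 2006; see also Gy\"orfi, Pestov, Walk \&
Weiss, 2026). That theorem can fail even for Gaussian measures (Preiss, 1981;
Preiss, Riss \& Ti\v ser, 2021), and a recent preprint (arXiv:2612.15441)
relates its validity to the covariance spectrum. These negative results
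exhibit sets constructed for the purpose. They do not say what a forecast
converges to in a model that one would actually use.

We answer this question for stochastic volatility models without leverage, in
which the spot variance $S$ is a stationary mixing scalar diffusion and the
drift is a bounded function of time and variance. These models look harmless.
The law of the future depends on the past only through the number $S(n)$,
which is determined by $Z_n$. Nevertheless, the $L^2$-analogues of $Z_n$
satisfy
\[
S(m)\approx\tfrac12\,S(n),
\]
and the approximation becomes exact as $n\to\infty$. The factor $1/2$ depends
neither on the coefficients of the model nor on the weights, as long as these
decrease with the distance and localize. In particular, the bandwidth may be
chosen from the data. We deduce the limits of the forecast and of the coverage
probability, and a correction. For the wavelet distance itself, in a simpler
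model whose variance is constant on each segment, we show that the intervals
break down as soon as $P$ is of order $\log n$.

The mechanism has relatives. In high dimension, nearest neighbour rules favour
the less dispersed population (Hall, Marron \& Neeman, 2005). In lossy coding,
a matching codeword has a `favourite type' different from that of the source
(Zamir \& Rose, 2001; Dembo \& Kontoyiannis, 2002). Dereich (2003) found the
logarithmic asymptotics of Gaussian small balls with random centres. Our first
step is a large deviation computation in the same spirit, for a mixture of
Gaussian laws. It identifies the variance of an analogue at most times. A
forecast, however, depends on the variance at one instant, and the main part
of our proof is a finer comparison that reaches the end of the segment.

Section 2 describes the model and the weights. Section 3 gives the
half-variance law and the limit of the forecast, and Section 4 treats
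prediction intervals. Section 5 deals with the wavelet distance on discretized
curves, and Section 6 concludes. The precise assumptions and all proofs are in
the Appendix.

\section{{\sc PRELIMINARIES AND NOTATIONS}}

\subsection{The model}

Let $W$ and $B$ be independent Brownian motions, and let
\begin{equation}\label{eq:model}
dX(t)=b(t,S(t))\,dt+\sqrt{S(t)}\,dW(t),\qquad
dS(t)=\mu(S(t))\,dt+\nu(S(t))\,dB(t).
\end{equation}
The drift $b$ is bounded and has period one in $t$, so a seasonal component is
allowed. The variance $S$ is a stationary nondegenerate diffusion on
$(0,\infty)$. Assumptions (A1)--(A3) in the Appendix make this precise. They
admit the exponential Ornstein--Uhlenbeck process, the square-root process
under Feller's condition, and the GARCH diffusion (for the mixing properties,
see Genon-Catalot, Jeantheau \& Lar\'edo, 2000).

The curves (\ref{eq:seg}) form a strictly stationary sequence. Let $Q_v$ be
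the law of $Z_1$ on $C[0,1]$ given $S(0)=v$. The quadratic variation of $Z_n$
determines $S(n)$, so the conditional law of $Z_{n+1}$ given $Z_1,\ldots,Z_n$
is $Q_{S(n)}$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, which is also
the Euclidean norm of the coefficients in any orthonormal wavelet basis.

\subsection{Local weights}

Fix $\omega>0$ and put $d_m=\|Z_m-\omega Z_n\|$ for $1\le m<n$. The usual
method has $\omega=1$; another value will provide the correction. Given
probability weights $w_{n,m}$, the predictive distribution and the point
predictor are
\[
\widehat Q_n=\sum_{m=1}^{n-1}w_{n,m}\,\delta_{Z_{m+1}},\qquad
Z_{n+1\,|\,n}=\sum_{m=1}^{n-1}w_{n,m}\,Z_{m+1}.
\]
The weights may depend on the data in any way. Assumption (A4) requires that
they decrease with $d_m$ and \emph{localize}: for every $\epsilon>0$, the
total weight of the $\epsilon n$ nearest segments tends to one. Assumption
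(A5) requires that the largest weight tends to zero.

Uniform weights on the $k_n$ nearest segments satisfy (A4) if $k_n/n\to0$, and
(A5) if $k_n\to\infty$. Gaussian or Laplace kernel weights
$w_{n,m}\propto K(d_m/h_n)$ satisfy (A4) whenever $h_n\to0$ in probability,
because every fixed ball contains a positive fraction of the segments. They
also satisfy (A5) if $h_n\to0$ slowly enough.

\section{{\sc The Half-Variance Law}}

\subsection{The law of an analogue}

We first describe a segment conditioned to lie near a typical curve.

\begin{theorem}\label{th:pop}
Let Assumptions (A1)--(A2) of the Appendix hold. Let $(Z',S')$ be an
independent copy of $(Z_1,S|_{[0,1]})$, and put $x=\omega Z'$ and
$v=\omega^2S'$. For almost every $(x,v)$, held fixed, the following statements
are true as $r\to0$, where $\EE_r=\EE(\,\cdot\mid\|Z_1-x\|\le r)$.
\begin{itemize}
\item[(i)] $\displaystyle r^2\log\PP(\|Z_1-x\|\le r)\to
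-\frac14\Big(\int_0^1\sqrt{v(t)}\,dt\Big)^2$.
\item[(ii)] $\displaystyle \EE_r\int_0^1\min\{1,|S(t)-v(t)/2|\}\,dt\to0$.
\item[(iii)] For every $\eta>0$ there is $c>0$ such that, for all small $r$,
\[
\EE_r\big[(1+S(1))\,\one\{|S(1)-v(1)/2|>\eta\}\big]\le e^{-c/r}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
{\rm The factor $1/2$ comes from a balance of two costs. Weight a candidate
with variance path $s$ by $\exp(-\|Z_1-x\|^2/2h^2)$. The proof shows that its
mean weight is, on the logarithmic scale,
\[
\exp\Big\{-\frac1{2h}\int_0^1\Big(\sqrt{s}+\frac{v}{2\sqrt{s}}\Big)dt\Big\}.
\]
The first term is the price of suppressing the candidate's own fluctuations,
and the second is the price of following those of $x$. Their sum is smallest
at $s=v/2$. With $h$ of order $r^2$, this leads to (i) and (ii). It does not
give (iii), because a diffusion can move by a fixed amount during the last $r$
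units of time at a logarithmic price of order only $1/r$.}
\end{remark}

\subsection{Functional kernel prediction}

\begin{theorem}\label{th:pred}
Let Assumptions (A1)--(A4) of the Appendix hold. The following limits are in
probability, as $n\to\infty$.
\begin{itemize}
\item[(i)] For every $\eta>0$,
\[
\sum_{m=1}^{n-1}w_{n,m}\,\one\{|S(m)-\omega^2S(n)/2|>\eta\}\to0 .
\]
\item[(ii)] If (A5) also holds, then, for every continuous $\phi$ on $C[0,1]$
with $|\phi(z)|\le C(1+\|z\|_\infty)$,
\[
\int\phi\,d\widehat Q_n-\int\phi\,dQ_{\omega^2S(n)/2}\to0 .
\]
\end{itemize}
\end{theorem}

Thus the usual method estimates $Q_{S(n)/2}$ instead of $Q_{S(n)}$. The choice
$\phi(z)=z(t)$ gives the limit of the point predictor. By the comparison
theorem for scalar diffusions, it is inconsistent at every $t>0$ when $b$ is
strictly increasing in the variance.

\begin{remark}
{\rm For $\omega=\sqrt2$, both the predictive distribution and the point
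predictor are consistent. To find segments as rough as the present one, one
has to search with a curve of twice its variance.}
\end{remark}

\section{{\sc Resampling-based Prediction Intervals}}

Fix $t\in(0,1]$ and $\alpha\in(0,1/2)$. Draw $Z^*_{n+1}$ from $\widehat Q_n$,
and let $L^*_n(t)$ and $U^*_n(t)$ be the $\alpha$- and $(1-\alpha)$-quantiles
of $Z^*_{n+1}(t)$. This is the interval of Antoniadis, Paparoditis \&
Sapatinas (2005), since their centring by the point predictor cancels. Its
conditional coverage is
\[
\Pi_n(t)=\PP\big(L^*_n(t)\le Z_{n+1}(t)\le U^*_n(t)\mid Z_1,\ldots,Z_n\big).
\]
Let $q_\alpha(v,t)$ be the $\alpha$-quantile of $z(t)$ under $Q_v$, let $\Phi$
be the standard normal distribution function, and put
\[
\pi_t(v)=Q_v\big\{z:\ q_\alpha(\omega^2v/2,t)\le z(t)\le
q_{1-\alpha}(\omega^2v/2,t)\big\}.
\]

\begin{theorem}\label{th:int}
Let Assumptions (A1)--(A5) of the Appendix hold. Then
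$\Pi_n(t)-\pi_t(S(n))\to0$ in probability. Moreover, for every $v>0$:
\begin{itemize}
\item[(i)] $\lim_{t\downarrow0}\pi_t(v)=
2\Phi\big(\omega\,\Phi^{-1}(1-\alpha)/\sqrt2\big)-1$;
\item[(ii)] if $\omega=1$ and $b$ does not depend on the variance, then
$\pi_t(v)<1-2\alpha$ for all $t\in(0,1]$;
\item[(iii)] if $\omega=\sqrt2$, then $\pi_t(v)=1-2\alpha$ for all
$t\in(0,1]$.
\end{itemize}
\end{theorem}

For $\omega=1$, the limit in (i) is 83.4\% at the nominal level 95\%, and
93.1\% at the nominal level 99\%. These values are the same for every model in
the class and for every current state.

\section{{\sc Application to the Wavelet Distance}}\label{sec:wav}

Suppose now that each segment is measured at $P_n=2^J$ equidistant points. The
piecewise linear member of the interpolating wavelet family of Donoho (1992)
has coefficients
\[
\theta_{j,k}(z)=2^{-j/2}\Big\{z\big((k+\tfrac12)2^{-j}\big)
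-\tfrac12z(k2^{-j})-\tfrac12z\big((k+1)2^{-j}\big)\Big\}.
\]
For a fixed $j_0\ge0$, the distance of Antoniadis, Paparoditis \& Sapatinas
(2005) is
\[
D(z,z')=\sum_{j=j_0}^{J-1}2^{-j}
\Big\{\sum_{k=0}^{2^j-1}\big(\theta_{j,k}(z)-\theta_{j,k}(z')\big)^2\Big\}^{1/2}.
\]
In this section $d_m=D(Z_m,Z_n)$, and the variance is constant on each
segment:
\begin{equation}\label{eq:daily}
Z_i=\sqrt{S_i}\,W_i,\qquad \log S_i=\vartheta\log S_{i-1}+\varepsilon_i,
\qquad 0<\vartheta<1 .
\end{equation}
Here $(S_i)$ is stationary, the $\varepsilon_i$ are identically distributed
nondegenerate normal variables, the $W_i$ are Brownian motions, and all the
$\varepsilon_i$ and $W_i$ are independent.

\begin{theorem}\label{th:wav}
In model (\ref{eq:daily}), let $P_n\to\infty$ and let $t\in(0,1]$ be dyadic.
\begin{itemize}
\item[(i)] If $P_n=o(\log n)$, then uniform weights on the
$\lceil\sqrt n\,\rceil$ nearest segments give $\Pi_n(t)\to1-2\alpha$ in
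probability.
\item[(ii)] If $\liminf P_n/\log n>0$, there are constants $\kappa<1$ and
$\pi<1-2\alpha$ with the following property. All weights satisfying (A4) obey
$\sum_mw_{n,m}\one\{S_m>\kappa S_n\}\to0$ in probability, and if they also
satisfy (A5), then $\PP(\Pi_n(t)\le\pi)\to1$. The same holds along any
subsequence on which $P_n/\log n$ is bounded away from zero.
\end{itemize}
\end{theorem}

Once $P_n$ is of order $\log n$, the curse of dimensionality thus becomes a
bias that no choice of such weights removes. This does not contradict results
for fixed $P$, but it shows where they stop.

\section{{\sc Conclusions}}

In the models considered, functional kernel prediction from finely observed
curves selects analogues that are systematically too smooth. For the $L^2$
distance they have exactly half the variance of the present curve, which
determines both the limiting coverage and its correction. The results are
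asymptotic, and the relevant radii decrease only logarithmically in $n$, by
Theorem~\ref{th:pop}(i). We have not treated correlation between $W$ and $B$,
and we have not determined the exact variance ratio for the distance $D$.

\section*{{\sc Appendix}}

\subsubsection*{Main Assumptions}

The first three assumptions concern model (\ref{eq:model}).

\medskip
{\bf Assumption (A1):} The function $b$ is bounded, continuous and of period
one in $t$. The Brownian motion $W$ is independent of $(S(0),B)$.

{\bf Assumption (A2):} The functions $\mu$ and $\nu$ are continuously
differentiable on $(0,\infty)$, with $\mu(s)\le C(1+s)$ and
$0<\nu(s)\le C(1+s)$. From every starting point the solution stays in
$(0,\infty)$. The process $S$ is stationary, with $\EE S(0)<\infty$.

{\bf Assumption (A3):} The process $S$ is $\beta$-mixing, and its maximal
correlation coefficients at integer lags are summable.

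\medskip
For the weights, let $w_{(k)}$ be the weight of the $k$-th nearest segment.

\medskip
{\bf Assumption (A4):} We have $w_{(1)}\ge\cdots\ge w_{(n-1)}\ge0$ and
$\sum_kw_{(k)}=1$. For every $\epsilon>0$, $\sum_{k>\epsilon n}w_{(k)}\to0$ in
probability.

{\bf Assumption (A5):} $w_{(1)}\to0$ in probability.

\medskip
We use the following standard consequences of (A1)--(A2). The stationary law
has support $(0,\infty)$, and $Q_v$ is weakly continuous in $v$. By It\^o's
formula and the inequalities of Gronwall and Doob, for $t\le1$ and $q\le3$,
\begin{equation}\label{eq:mom}
\EE\big[(1+S(t))^q\mid S(0)=v\big]\le C(1+v)^q\quad(q\ge1),\qquad
\int\|z\|_\infty^2\,dQ_v\le C(1+v).
\end{equation}
We also use three facts about log-concavity. The Gaussian measure of a ball
with fixed centre is a log-concave function of its radius (Borell, 1974).
Convolutions of log-concave functions are log-concave. Finally, a
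$1$-Lipschitz function has variance at most $s$ under any law with a
log-concave density relative to $N(0,sI)$ (for the last two, see Brascamp \&
Lieb, 1976).

\subsubsection*{Auxiliary results}

The first lemma isolates the only property of the centre $x$ that is needed.
For an integer $\lambda\ge1$, put
\[
\Delta_\lambda(t)=x(t)-\lambda\int_0^te^{-\lambda(t-y)}x(y)\,dy .
\]

\begin{lemma}\label{le:reg}
For almost every $(x,v)$ in Theorem~\ref{th:pop}, as $\lambda\to\infty$,
\begin{equation}\label{eq:reg}
\int_I\Delta_\lambda^2=\frac{1+o(1)}{2\lambda}\int_Iv
\end{equation}
uniformly over the intervals $I\subset[0,1]$ of length at least
$\lambda^{-4/5}$.
\end{lemma}

\noindent{\bf Proof.} Condition on $v$. We have
$\Delta_\lambda(t)=\int_0^te^{-\lambda(t-y)}dx(y)$. The drift contributes
$O(1/\lambda)$ uniformly and can be ignored. Then $\Delta_\lambda$ is a
centred Gaussian process with covariance between $0$ and
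$C\lambda^{-1}e^{-\lambda|t-t'|}$. Divide $[0,1]$ into
$\lceil\lambda^{9/10}\rceil$ equal cells. Outside the first cell,
$2\lambda\EE\Delta_\lambda(t)^2\to v(t)$ uniformly, and on the first cell it
is bounded.

The average of $2\lambda\Delta_\lambda^2$ over a cell is a Gaussian quadratic
form with variance $O(\lambda^{-1/10})$. It therefore deviates from its mean
by more than $\epsilon$ with probability at most
$C\exp(-c\epsilon\lambda^{1/20})$. By the Borel--Cantelli lemma, the largest
deviation over all cells tends to zero almost surely. An interval of length at
least $\lambda^{-4/5}$ contains a number of cells tending to infinity, so the
first cell and the two boundary cells are negligible. \hfill$\Box$

\medskip
Fix $(x,v)$ satisfying (\ref{eq:reg}). Until the end of the proof of
Theorem~\ref{th:pop}, $c$ and $C$ denote positive constants that depend only
on $(x,v)$ and the model; further dependence is shown by subscripts. For a
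positive continuous path $s$ on $[0,1]$, put
\[
a=\sqrt{v/2},\qquad \bar a=\int_0^1a,\qquad u=\log(2s/v),\qquad
\psi(u)=\min\{\cosh(u/2),2\},
\]
and note that $\frac12\{\sqrt s+v/(2\sqrt s)\}=a\cosh(u/2)$. Given $S=s$, the
segment $Z_1$ is the Gaussian process
$Y(t)=\int_0^t\beta+\int_0^t\sqrt s\,dW$, where $\beta(t)=b(t,s(t))$. Define
\[
F_s=\PP(\|Y-x\|\le r),\qquad
H_h(s)=-\log\EE\,e^{-\|Y-x\|^2/2h^2},\qquad
\cR(s)=\sup_{h>0}\Big\{H_h(s)-\frac{r^2}{2h^2}\Big\}.
\]
Markov's inequality gives $F_s\le e^{-\cR(s)}$.

We compute $H_h$ by the equations of Kalman \& Bucy (1961). Weight the law of
$Y$ by $\exp\{-\int_0^t(Y-x)^2/2h^2\}$. After normalization, $Y(t)$ is still
Gaussian; call its mean $m(t)$ and its variance $hg(t)$, and put $\Delta=x-m$.
Differentiating the total mass and the first two moments gives
\begin{equation}\label{eq:kb}
h\dot g=s-g^2,\qquad \dot m=\beta+g\Delta/h,\qquad g(0)=m(0)=0,
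\end{equation}
\begin{equation}\label{eq:cost}
H_h(s)=\frac{\cC([0,1])}{h},\qquad\text{where}\quad
\cC(I)=\frac12\int_I\Big(g+\frac{\Delta^2}{h}\Big)\ge0 .
\end{equation}
The cost $\cC([0,T])$ depends on $s$ only through its restriction to $[0,T]$.
Since $g\ge0$, we have $|m|\le\|x\|_\infty+\|b\|_\infty$, and hence
$|\Delta|\le C$ for all $s$ and $h$.

Choose $M$ so that $|\log(v/2)|\le M-3$ and $e^{M/2}\min(1,\min v)>32\max a$.
Let $f$ be a smooth nondecreasing function on $(0,\infty)$, with $f'$
compactly supported and $f(s)=\log s$ for $|\log s|\le M+1$. Divide $[0,1]$
into \emph{blocks} of length $\tau=1/\lceil r^{-3/2}\rceil$. Given
$\zeta\in(0,1/2)$, call a block \emph{calm} if $f(s)$ oscillates on it by at
most $\zeta$, and \emph{wild} otherwise. On a calm block, at least one of the
following holds throughout: $\log s>M$; or $\log s<-M$; or $|\log s|\le M+1$
and $\log s$ oscillates by at most $\zeta$.

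\begin{lemma}\label{le:block}
Let $\xi>0$ and $A>0$. If $\zeta$ is small enough, and then $r$ is small
enough, the following hold for all $0<h\le Ar^2$ and all $s$.
\begin{itemize}
\item[(a)] If $I$ is a calm block, then $\cC(I)\ge\int_I\{a\psi(u)-\xi\}$.
\item[(b)] If $I$ and the preceding block are calm, with $|u|\le1$ on both,
then $\cC(I)\le\int_I\{a\psi(u)+\xi\}$.
\item[(c)] If the first block $I$ is calm, with $|u|\le1$, then
$\cC(I)\le C\tau$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} If $s_-\le s\le s_+$ on $[t',t]$, comparison in
(\ref{eq:kb}) gives, whatever the value of $g(t')\ge0$,
\begin{equation}\label{eq:ric}
\sqrt{s_-}\tanh\frac{\sqrt{s_-}(t-t')}h\le g(t)\le
\sqrt{s_+}\coth\frac{\sqrt{s_+}(t-t')}h .
\end{equation}
Each inequality needs only the corresponding bound on $s$. For an integer
$\lambda$, put $\gamma=\lambda h$ and $\chi=\Delta_\lambda-\Delta$. Then
$|\chi|\le C$, and
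\begin{equation}\label{eq:chi}
h\dot\chi=-\gamma\chi+(g-\gamma)\Delta+h\beta
=-g\chi+(g-\gamma)\Delta_\lambda+h\beta .
\end{equation}
Let $I=[t_0,t_1]$ and $\ell=h^{7/8}$, so that $\ell=o(\tau)$ and
$\ell/h=h^{-1/8}\to\infty$. Write $\|\cdot\|_I$ for the norm of $L^2(I)$. In
what follows $c\le\gamma\le C$, so $\lambda^{-4/5}=o(\tau)$ and (\ref{eq:reg})
applies. All $o(1)$ terms are uniform in $s$, $I$ and $h\le Ar^2$.

(a) Suppose that $|g-\gamma|\le\delta\gamma$ on $[t_0+\ell,t_1]$, and put
$I'=[t_0+2\ell,t_1]$. Solve the first form of (\ref{eq:chi}) from time
$t_0+\ell$. On $I'$, the initial value and the term $h\beta$ contribute
$O(h)$. Young's inequality gives
$\|\chi\|_{I'}\le\delta\|\Delta\|_I+Ch\sqrt\tau$. Hence
$\|\Delta_\lambda\|_{I'}\le(1+\delta)\|\Delta\|_I+Ch\sqrt\tau$, and by
(\ref{eq:reg}),
\begin{equation}\label{eq:low}
\frac1h\int_I\Delta^2\ge\frac{1-o(1)}{(1+\delta)^2}\int_I\frac v{2\gamma}.
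\end{equation}
If $|\log s|\le M+1$ on $I$, take $\lambda=\lceil\sqrt{s(t_0)}/h\rceil$. By
(\ref{eq:ric}) we may take $\delta=\zeta$, and so
$\cC(I)\ge\{1-C\zeta-o(1)\}\int_Ia\cosh(u/2)$. If $\log s<-M$, take
$\lambda=\lceil e^{-M/2}/h\rceil$ and $\delta=1$. Then (\ref{eq:low}) gives
$\cC(I)\ge\{1-o(1)\}e^{M/2}\int_Iv/16$. If $\log s>M$, then (\ref{eq:ric})
gives $\cC(I)\ge\{1-o(1)\}e^{M/2}\tau/2$. By the choice of $M$, the last two
bounds exceed $2\int_Ia$.

(b) Take $\lambda=\lceil\sqrt{s(t_0)}/h\rceil$. By (\ref{eq:ric}), started at
the beginning of the preceding block, $|g-\gamma|\le\zeta\gamma$ on
$I''=[t_0-\ell,t_1]$. The second form of (\ref{eq:chi}) gives
\[
\|\chi\|_I\le\frac\zeta{1-\zeta}\|\Delta_\lambda\|_{I''}+Ch\sqrt\tau .
\]
By (\ref{eq:reg}), $\cC(I)\le\{1+C\zeta+o(1)\}\int_Ia\cosh(u/2)$.

(c) With the same $\lambda$, we have $\chi(0)=0$ and $0\le g\le C$. By
(\ref{eq:ric}), $\exp(-\int_y^tg/h)\le2e^{-c(t-y)/h}$. The second form of
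(\ref{eq:chi}) gives $\|\chi\|_I\le C\|\Delta_\lambda\|_I+Ch\sqrt\tau$, and
the claim follows. \hfill$\Box$

\medskip
The next lemma is a saddle-point estimate. It passes from Gaussian weights to
balls with only a polynomial loss.

\begin{lemma}\label{le:saddle}
There are $c_1,C_1>0$ such that the following holds for small $r$. If
$s\ge e^{-M}$ on at least half of the blocks, then the supremum defining
$\cR(s)$ is attained at a point $h(s)$, and
\[
h(s)\le C_1r^2,\qquad \cR(s)\ge c_1/h(s),\qquad
F_s\ge c\,h(s)^2e^{-\cR(s)} .
\]
\end{lemma}

\noindent{\bf Proof.} Let $\lambda_i>0$ be the covariance eigenvalues of $Y$,
and let $y_i$ be the coordinates of $x-\EE Y$ in the eigenbasis. With
$\theta=1/2h^2$,
\[
H_h(s)=\sum_i\Big\{\frac12\log(1+2\theta\lambda_i)
+\frac{\theta y_i^2}{1+2\theta\lambda_i}\Big\}.
\]
Every term is concave in $\theta$ and vanishes at zero, and $\partial_\theta H$
decreases to zero.

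Let $\varphi$ be a combination of the first $k$ Dirichlet sine functions on
the blocks where $s\ge e^{-M}$. Then
${\rm Var}\langle\dot\varphi,Y\rangle=\int s\varphi^2\ge
e^{-M}(\tau/\pi k)^2\|\dot\varphi\|^2$, and these functions form a space of
dimension at least $k/2\tau$. By the min-max principle,
\[
\#\{i:\lambda_i\ge h^2\}\ge c/h\qquad\text{for }h\le c\tau .
\]
For such $h$ we get
$\partial_\theta H\ge\sum_i\lambda_i/(1+\lambda_i/h^2)\ge ch$. This exceeds
$r^2$ at $h=C_1r^2$ if $C_1$ is large. So the maximizer, which solves
$\partial_\theta H=r^2$, exists and is at most $C_1r^2$. At the maximizer,
with $z_i=\lambda_i/h^2$,
\[
\cR(s)=H-\theta\,\partial_\theta H\ge
\frac12\sum_i\Big\{\log(1+z_i)-\frac{z_i}{1+z_i}\Big\}\ge\frac{c_1}h .
\]

Let $V=\|Y-x\|^2$, and let $\PP^*$ be the Gaussian law obtained by tilting
with $e^{-\theta V}$ at the maximizer. Then $\EE^*V=r^2$. The fourth central
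moment of a quadratic polynomial in Gaussian variables is at most $15$ times
its squared variance. By H\"older's inequality, it lies on each side of its
mean with probability at least $1/60$. Thus $G(y)=\PP^*(V\le y)$ satisfies
$1/60\le G(r^2)\le59/60$, while $G(120r^2)\ge119/120$. Since $\log G$ is
concave, its slope to the left of $r^2$ is at least $c/r^2$. It follows that
$G(r^2)-G(r^2-h^2)\ge ch^2$. Finally,
\[
F_s=e^{-\cR(s)}\,\EE^*\big[e^{-\theta(r^2-V)};V\le r^2\big]
\ge ch^2e^{-\cR(s)} .\qquad\Box
\]

Let $\cF_T=\sigma(S(t);t\le T)$.

\begin{lemma}\label{le:diff}
Let $0\le T<T'\le1$ and $0<y\le1$. Then
\begin{equation}\label{eq:osc}
\PP\Big(\sup_{T\le t\le T'}|f(S(t))-f(S(T))|\ge y\,\Big|\,\cF_T\Big)
\le Ce^{-cy^2/(T'-T)} .
\end{equation}
If $\varphi$ is an $\cF_T$-measurable Lipschitz function on $[T,1]$, with
$\varphi(T)=\log S(T)$ and $|\varphi|\le M$, then
\begin{equation}\label{eq:tube}
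\PP\Big(\sup_{[T,1]}|\log S-\varphi|\le y\,\Big|\,\cF_T\Big)
\ge c_y\exp\Big(-C\int_T^1\dot\varphi^2\Big).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The It\^o process $f(S)$ has bounded coefficients, so
(\ref{eq:osc}) follows from the exponential martingale inequality. For
(\ref{eq:tube}), let $L$ be a primitive of $1/\nu$. While
$|\log S|\le M+1$, the process $L(S)-L(e^\varphi)$ is a Brownian motion with a
drift bounded by $C(1+|\dot\varphi|)$. Remove this drift, up to the exit time,
by Girsanov's theorem. Under the new law the event in (\ref{eq:tube}) has
probability at least $c_y$, because $L\circ\exp$ is bi-Lipschitz on
$[-M-1,M+1]$. The density of the new law has second moment at most
$\exp\{C\int(1+\dot\varphi^2)\}$. Now apply the Cauchy--Schwarz inequality.
\hfill$\Box$

\medskip
In particular, given the past, a block is wild for $S$ with probability at
most
\begin{equation}\label{eq:p}
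p=Ce^{-c\zeta^2/\tau}.
\end{equation}

\subsubsection*{Proofs of the theorems}

\noindent{\bf Proof of Theorem~\ref{th:pop}.} Put
$F=\EE F_S=\PP(\|Z_1-x\|\le r)$. Under $\EE_r$, the law of $S$ has density
$F_S/F$ with respect to its unconditional law.

\medskip
\emph{Step 1: the bulk of the segment.} Let $\xi>0$ be small, and take
$\zeta\le\xi$ as in Lemma~\ref{le:block}, with $A=\max(C_1,2/\bar a)$. By
(\ref{eq:tube}) and the full support of $S(0)$, the event $\sup|u|\le\zeta/4$
has a positive probability, which does not depend on $r$. On this event all
blocks are calm for small $r$. Lemma~\ref{le:block}(b),(c) then gives
$H_h\le(\bar a+C\xi)/h$ for $h\le C_1r^2$. By Lemma~\ref{le:saddle},
$\cR\le(\bar a+C\xi)^2/2r^2$, and hence $h(S)\ge cr^2$. The same lemma, with
$\xi$ arbitrary, yields
\begin{equation}\label{eq:Flow}
F\ge\exp\{-(\bar a^2+o(1))/2r^2\}.
\end{equation}

Let $N$ be the number of wild blocks. By (\ref{eq:p}), for small $r$,
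\begin{equation}\label{eq:N}
\PP(\tau N>\xi\mid S(0))\le2^{1/\tau}p^{\xi/\tau}\le\exp(-c_{\xi,\zeta}\,r^{-3}).
\end{equation}
If $\tau N\le\xi$, Lemma~\ref{le:block}(a) gives
$hH_h(s)\ge\int a\psi(u)-C\xi$. Taking $h=r^2/\{\int a\psi(u)-C\xi\}$, we
obtain
\begin{equation}\label{eq:Fup}
F_s\le\exp\Big\{-\frac1{2r^2}\Big(\int_0^1a\psi(u)-C\xi\Big)^2\Big\}.
\end{equation}
Since $\psi\ge1$ and $\bar a^2/2=\frac14(\int\sqrt v)^2$, this proves (i).

Call an event $E$ \emph{negligible} if $\EE_r[(1+S(1))\one_E]\le e^{-c'/r^2}$
for some $c'>0$ and all small $r$. By (\ref{eq:Flow}), the following events
are negligible:
\begin{itemize}
\item $\{\tau N>\xi\}$, for any fixed $\xi$ and $\zeta$, by (\ref{eq:N}),
(\ref{eq:mom}) and the Cauchy--Schwarz inequality given $S(0)$;
\item $\{\int a(\psi(u)-1)>\delta\}$, for any fixed $\delta>0$, by
(\ref{eq:Fup}) with $\xi$ small;
\item $\{\cR(S)>\bar a^2/r^2\}$, because $F_s\le e^{-\cR(s)}$.
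\end{itemize}
The second of these gives (ii).

\medskip
\emph{Step 2: comparison after the last good block.} It suffices to prove
(iii) for the event $\{|u(1)|>\eta\}$, with $\eta<1$. Let
$0<\epsilon\le\eta/8$. Take $\xi$ to be a small multiple of $\epsilon^2$, and
$\zeta\le\epsilon/8$ as in Lemma~\ref{le:block}. Call a block \emph{good} if
it is calm and $|u|\le\epsilon$ at its right endpoint. For small $r$, we have
$|u|\le2\epsilon$ throughout a good block, and $|u|\ge3\epsilon/4$ throughout
a calm block that is not good.

Let $\cG$ be the set of paths for which $\tau N\le\xi$,
$\cR(s)\le\bar a^2/r^2$, and at least half of the blocks are good. By Step 1,
the complement of $\cG$ is negligible.

Let $s\in\cG$ satisfy $|u(1)|>\eta$, and let $T<1$ be the right endpoint of
its last good block. Let $N_T$ be the number of its wild blocks after $T$. Fix
a Lipschitz function $\varphi_0$ within $\epsilon/8$ of $\log(v/2)$, and put
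\[
\varphi(t)=\varphi_0(t)+\{\log s(T)-\varphi_0(T)\}\Big(1-\frac{t-T}r\Big)_+,
\qquad T\le t\le1 .
\]
Then $\int_T^1\dot\varphi^2\le C_\epsilon+3\epsilon^2/r$.

Let $s'$ be any path that equals $s$ on $[0,T]$ and satisfies
$|\log s'-\varphi|\le\zeta/4$ on $[T,1]$. Since $\tau=o(r)$, its blocks after
$T$ are calm. Moreover, $u'=\log(2s'/v)$ satisfies $|u'|\le2\epsilon$ on
$[T,1]$, and $|u'|\le\epsilon/4$ after time $T+r$. The path $s'$ keeps all the
good blocks of $s$, so Lemma~\ref{le:saddle} applies to it. Put
$h=h(s')\le C_1r^2$.

The costs (\ref{eq:cost}) of $s$ and $s'$ coincide on $[0,T]$. On $[T,1]$,
apply Lemma~\ref{le:block}(a) to the calm blocks of $s$, the bound $\cC\ge0$
to its wild blocks, and Lemma~\ref{le:block}(b) to $s'$. Since
$\psi(3\epsilon/4)-\psi(\epsilon/4)\ge\epsilon^2/16$ and
$\psi(2\epsilon)\le1+\epsilon^2$, we get
\begin{equation}\label{eq:gain}
\cR(s)-\cR(s')\ge H_h(s)-H_h(s')\ge
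\frac{c\epsilon^2(1-T)-C\epsilon^2r-C\tau N_T}{h}.
\end{equation}
Combined with $s\in\cG$ and $\cR(s')\ge c_1/h$, this gives
$\bar a^2/r^2\ge(c_1-Cr-C\xi)/h\ge c_1/2h$. Hence $cr^2\le h\le C_1r^2$. By
(\ref{eq:gain}) and Lemma~\ref{le:saddle},
\[
F_s\le Cr^{-4}F_{s'}\exp\Big\{-\frac{c\epsilon^2(1-T)}{r^2}
+\frac{C\epsilon^2}r+\frac{C\tau N_T}{r^2}\Big\}.
\]
By (\ref{eq:tube}), the admissible paths $s'$ have conditional probability at
least $c_\epsilon e^{-C\epsilon^2/r}$ given $\cF_T$. Averaging over them shows
that, on the event that $S\in\cG$, $|u(1)|>\eta$ and the last good block ends
at $T$,
\begin{equation}\label{eq:surg}
F_S\le C_\epsilon r^{-4}\,\EE(F_S\mid\cF_T)\,
\exp\Big\{-\frac{c\epsilon^2(1-T)}{r^2}+\frac{C\epsilon^2}r
+\frac{C\tau N_T}{r^2}\Big\}.
\end{equation}
The constants in the exponent do not depend on $\epsilon$ or $\eta$.

\medskip
\emph{Step 3: the forecast origin.} Fix a block endpoint $T<1$ and suppose
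that $|u(T)|\le\epsilon$. By (\ref{eq:mom}), $\EE[(1+S(1))^3\mid\cF_T]\le C$.
Since $\tau/r^2=o(1/\tau)$, (\ref{eq:p}) gives, for small $r$,
\[
\EE\big[e^{3C\tau N_T/r^2}\mid\cF_T\big]\le
\big(1+pe^{3C\tau/r^2}\big)^{1/\tau}\le2 .
\]
If $\log v$ oscillates by at most $\eta/4$ on $[T,1]$, then $|u(1)|>\eta$
implies $|f(S(1))-f(S(T))|\ge\eta/2$. Otherwise $1-T\ge c_\eta$. In either
case, by (\ref{eq:osc}),
\[
\PP(|u(1)|>\eta\mid\cF_T)\le C_\eta e^{-c\eta^2/(1-T)} .
\]
Multiply (\ref{eq:surg}) by $1+S(1)$, apply H\"older's inequality given
$\cF_T$ with these three bounds, and sum over the at most $1/\tau$ values of
$T$. Since $\EE\,\EE(F_S\mid\cF_T)=F$ and
\[
\frac{\epsilon^2(1-T)}{r^2}+\frac{\eta^2}{1-T}\ge\frac{2\epsilon\eta}r,
\]
we obtain
\[
\EE_r\big[(1+S(1))\one\{S\in\cG,\ |u(1)|>\eta\}\big]\le
C_{\epsilon,\eta}\,r^{-6}\exp\{(C\epsilon^2-c\epsilon\eta)/r\}.
\]
Taking $\epsilon$ to be a small multiple of $\eta$ proves (iii). \hfill$\Box$

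\medskip
The next lemma passes from balls to samples. It applies both to model
(\ref{eq:model}) under (A1)--(A3) and to the setting of Section~\ref{sec:wav}.
Call the $n$-th segment, together with its variance, the \emph{query}. Let
$\phi_m\ge0$ be a function of the query and of segments $m$ and $m+1$ with
their variances. Let $\bar\phi_k$ be the average of $\phi_m$ over the $k$
nearest segments.

For a fixed query and an independent candidate, let $F(\cdot)$ be the
distribution function of the distance $d$. It is continuous, and $F(r)$ is
bounded away from zero, uniformly in $n$, for each $r>0$. Put
$\Psi(p)=\EE[\phi\mid F(d)\le p]$.

\begin{lemma}\label{le:sample}
Suppose that $\sup_{n,p}\EE[\phi^2\mid F(d)\le p]<\infty$ for almost every
query. For every $\eta>0$ there are $k_0$ and $\epsilon>0$ such that, for
large $n$,
\[
\PP\Big(\max_{k_0\le k\le\epsilon n}|\bar\phi_k-\Psi(k/n)|>\eta\Big)\le\eta .
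\]
If moreover $\Psi(k/n)\to0$ for every fixed $k$ and almost every query, then
$\bar\phi_k\to0$ in probability for every fixed $k$.
\end{lemma}

\noindent{\bf Proof.} Fix a large $l$. By $\beta$-mixing, the candidates
$m\le n-l$ and their successors may be taken independent of the query, at a
total variation error that tends to zero as $l\to\infty$. For $n-l<m<n$, the
variables $F(d_m)$ are bounded away from zero in probability, by stationarity.
If $\epsilon$ is small, then with high probability none of these candidates
has $F(d_m)\le2\epsilon$, and they can be ignored.

Condition on the query, and put
$T_\phi(p)=\sum_{m\le n-l}\phi_m\one\{F(d_m)\le p\}$. Its mean is
$(n-l)p\Psi(p)$. Its variance is at most $Cnp$, because the maximal
correlations are summable. Let $\delta>0$ be small, and consider the grid
$p_i=(1+\delta)^ik_0/2n\le1$. By Chebyshev's inequality, outside an event of
probability $C/(\delta^3k_0)$, both $T_\phi(p_i)$ and $T_1(p_i)$ are within
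$\delta np_i$ of their means for all $i$.

For $k_0\le k\le\epsilon n$, the set of the $k$ nearest segments then lies
between two sets $\{m:F(d_m)\le p_i\}$ with $p_i=(1+O(\delta))k/n$. Over this
range $p\Psi(p)$ changes by $O(\sqrt\delta)k/n$, by the Cauchy--Schwarz
inequality. Hence $\bar\phi_k=\Psi(k/n)+O(\sqrt\delta)$. The constants depend
on the query, whose law does not depend on $n$, so the first claim follows.

For fixed $k$ and large $k'$, the $k$ nearest segments have $F(d_m)\le k'/n$
with high probability. Since $\EE T_\phi(k'/n)\le k'\Psi(k'/n)\to0$, the
second claim follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:pred}.} Put $w_{(n)}=0$ and
$\varpi_k=k(w_{(k)}-w_{(k+1)})$. By (A4) these numbers form a probability
vector, and
\begin{equation}\label{eq:abel}
\sum_mw_{n,m}\phi_m=\sum_k\varpi_k\bar\phi_k,\qquad
\sum_{k>\epsilon n}\varpi_k\le2\sum_{k>\epsilon n/2}w_{(k)},\qquad
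\sum_{k\le k_0}\varpi_k\le k_0w_{(1)} .
\end{equation}
For (i), let $\phi_m$ be the indicator in the statement. By
Theorem~\ref{th:pop}(iii), $\Psi(p)\to0$ as $p\to0$. The two parts of
Lemma~\ref{le:sample}, with (\ref{eq:abel}), give the result.

For (ii), we may assume that $\phi\ge0$, and we put $\phi_m=\phi(Z_{m+1})$. By
the Markov property, $\Psi(p)$ is the mean of $\int\phi\,dQ_{S(1)}$ given the
ball of probability $p$. By (\ref{eq:mom}), $\int\phi\,dQ_v$ is continuous in
$v$, and $\int\phi^2dQ_v\le C(1+v)$. Theorem~\ref{th:pop}(iii) therefore gives
both the moment condition of Lemma~\ref{le:sample} and
$\Psi(p)\to\int\phi\,dQ_{v(1)/2}$, where $v(1)=\omega^2S(n)$.

The lemma handles the terms $k_0\le k\le\epsilon n$ in (\ref{eq:abel}). The
other terms have total weight tending to zero. Their averages are bounded in
probability, by $k_0\bar\phi_{k_0}$ for $k<k_0$ and by
$(\epsilon n)^{-1}\sum_m\phi_m$ for $k>\epsilon n$. \hfill$\Box$

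\medskip
\noindent{\bf Proof of Theorem~\ref{th:int}.} Under $Q_v$, the law of $z(t)$
is a mixture of nondegenerate normal laws. Its distribution function is
continuous and strictly increasing, and it depends continuously on $v$. The
sequence $S(n)$ is tight in $(0,\infty)$. Hence Theorem~\ref{th:pred}(ii)
implies that $L^*_n(t)-q_\alpha(\omega^2S(n)/2,t)\to0$ in probability, and
likewise for $U^*_n(t)$. Since $Z_{n+1}$ has conditional law $Q_{S(n)}$, the
first claim follows, and (iii) is immediate.

As $t\downarrow0$, the law of $z(t)/\sqrt t$ under $Q_v$ converges to
$N(0,v)$, which gives (i). For (ii), subtract the deterministic drift, so that
$z(t)$ is conditionally $N(0,\int_0^tS)$ and the limiting interval is
symmetric. Drive the variances started at $v/2$ and at $v$ by the same
Brownian motion. The first never exceeds the second, and it is strictly
smaller near time zero. Thus every symmetric bounded interval of positive
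length has strictly smaller probability under $Q_v$ than under $Q_{v/2}$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:wav}.} Fix the query, divide all curves
by $\sqrt{S_n}$, and write $P=P_n$. By L\'evy's construction of Brownian
motion, a candidate with variance $s$ has level-$j$ coefficients
$2^{-j-1}Y_j$, where the $Y_j\sim N(0,sI_{2^j})$ are independent. Let $x_j$ be
the corresponding vectors of the query. Almost surely, $|x_j|^2/2^j\to1$. Up
to a constant factor,
\[
D=\sum_{j=j_0}^{J-1}4^{-j}|Y_j-x_j| .
\]
Let $F_s(r)=\PP(D\le r)$, and let $F(r)$ be its average over the log-normal
law of $s$. In the original scale, $Z_{m+1}(t)=S_m^{\vartheta/2}\Xi_{m+1}$,
where $\Xi_{m+1}$ is independent of the past. It is symmetric, with a
continuous and strictly increasing distribution function $G$.

\medskip
\emph{Proof of (i).} Fix $\delta\in(0,1)$. If every coordinate of $Y_j-x_j$ is
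at most $\delta4^{j-J}$ in absolute value, for all $j$, then
$D\le3\delta P^{-3/2}$. For $s\in[1,2]$ this event has probability at least
$e^{-C_\delta P}$, since $\sum_j2^j(J-j)\le2P$ and $|x|^2=O(P)$. As
$P=o(\log n)$, the ball of probability $\lceil\sqrt n\,\rceil/n$ has radius
$o(P^{-3/2})$.

On this ball $|Y-x|=o(\sqrt P)$. So $|Y|^2/N\to1$ uniformly, where
$N=P-2^{j_0}$ is the dimension. Given $Y$, the likelihood of $s$ is
proportional to $\exp[-\frac N2\{\log s+|Y|^2/(Ns)\}]$. The conditional law of
$s$ given the ball therefore converges to the point mass at $1$. By
Lemma~\ref{le:sample}, $\widehat Q_n\{z(t)\le S_n^{\vartheta/2}y\}\to G(y)$ in
probability for every $y$, which proves (i).

\medskip
\emph{Proof of (ii). Three identities.} For $\lambda>0$, let
$\Lambda_s=\EE e^{-\lambda D}$, and let $\EE^*$ refer to the law of $Y$ tilted
by $e^{-\lambda D}$. As a function of $x$, $\Lambda_s$ is log-concave and
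depends only on the norms $|x_j|$. Differentiating the Gaussian density in the
convolution gives
\[
\EE^*Y=-s\nabla\log\Lambda_s,\qquad
\Gamma:=I-s^{-1}{\rm Cov}^*Y=-s\nabla^2\log\Lambda_s ,
\]
so that $0\le\Gamma\le I$. By rotational symmetry, $\EE^*Y_j=a_jx_j$ with
$a_j\in[0,1]$, and the $j$-th diagonal block of $\Gamma$ equals $a_jI$ on the
orthogonal complement of $x_j$. Its trace $t_j$ thus satisfies
$0\le t_j-(2^j-1)a_j\le1$. Consequently,
\begin{align}
2s\,\partial_s\log\Lambda_s&=\sum_j\big(\EE^*|Y_j|^2/s-2^j\big)
=\sum_j\big(a_j^2|x_j|^2/s-t_j\big),\label{eq:w1}\\
\EE^*|Y_j-x_j|^2&=s(2^j-t_j)+(1-a_j)^2|x_j|^2,\label{eq:w2}\\
\lambda4^{-j}\,\EE^*|Y_j-x_j|&=2^j-\EE^*\langle Y_j,Y_j-x_j\rangle/s
=t_j+a_j(1-a_j)|x_j|^2/s .\label{eq:w3}
\end{align}
The first equality in (\ref{eq:w3}) is integration by parts along the vector
field $Y_j-x_j$.

\medskip
\emph{A level that is only partly matched.} Put $\rho_j=\lambda2^{-5j/2}$.
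Suppose that $\lambda$ is large and that $\rho_{J-1}\le R$, for a fixed
$R\ge2^{5/2}$. Let $\epsilon\in(0,1/3)$, and choose $j_1$ so that
$|x_j|^2\le(1+\epsilon)2^j$ and $2^{-j}\le\epsilon$ for $j\ge j_1$. We have
${\rm Var}^*|Y_j-x_j|\le s$. Hence, for $s\in[1/2,2]$ and $j\ge j_1$,
(\ref{eq:w2}) and (\ref{eq:w3}) give
\[
\rho_j\big\{b_j(1-a_j)+O(2^{-j})\big\}^{1/2}=b'_ja_j+O(2^{-j}),
\qquad a_j\le C\rho_j,
\]
where $b_j,b'_j\in[1/2,5]$ and the constants are absolute.

Let $j^*$ be the largest $j<J$ with $\rho_j\ge1$. Then
$1\le\rho_{j^*}\le R$, so $2^{j^*}$ is of order $\lambda^{2/5}$. The last
display shows that, for large $\lambda$,
\[
a_{j^*}(1-a_{j^*})\ge c_R,\qquad \sum_{j\ge j_1}2^ja_j\le C_R2^{j^*}.
\]
For $s\in[1-\epsilon,2]$, the right side of (\ref{eq:w1}) is therefore at most
\[
\sum_{j\ge j_1}2^j\{-a_j(1-a_j)+5\epsilon a_j\}+O(1)
\le-(c_R-5\epsilon C_R)2^{j^*}+O(1).
\]
Fix $\epsilon\le c_R/10C_R$, which depends only on $R$. For $s\ge2$, the terms
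of (\ref{eq:w1}) with $j\ge j_1$ are nonpositive and the others are $O(1/s)$
from above, so $\Lambda_s\le C\Lambda_2$. Put $\kappa=1-\epsilon/3$.
Integrating in $s$ gives
\begin{equation}\label{eq:ratio}
\Lambda_s\le Ce^{-c\lambda^{2/5}}\Lambda_{s'}\qquad\text{for all }
s\ge\kappa\text{ and }s'\in[1-\epsilon,1-2\epsilon/3].
\end{equation}

\medskip
\emph{Passage to balls.} Let $\lambda-1$ be the slope of the concave function
$\log F_{s'}$ at $r$. Then $F_{s'}(y)\le F_{s'}(r)e^{(\lambda-1)(y-r)}$ for
all $y$, and so
\[
\Lambda_{s'}=\lambda\int_0^\infty e^{-\lambda y}F_{s'}(y)\,dy
\le\lambda e^{-(\lambda-1)r}F_{s'}(r).
\]
Since $F_s(r)\le e^{\lambda r}\Lambda_s$, it follows that
\begin{equation}\label{eq:ball}
F_s(r)\le\lambda e^r\,(\Lambda_s/\Lambda_{s'})\,F_{s'}(r).
\end{equation}

We check that (\ref{eq:ratio}) applies when $r$ is small and $F(r)\ge1/n$.
Uniformly in $J$ and $s'\in[1/2,1]$, the mean of $D$ is bounded and
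$F_{s'}(r)\to0$ as $r\to0$. Concavity then gives $\lambda\to\infty$. Next,
$D\le\delta P^{-3/2}$ confines the direction of $Y_{J-1}$, which is uniform,
to a spherical cap of measure at most $\delta^{P/2-1}$. As
$\liminf P/\log n>0$, this is less than $1/n$ for a small fixed $\delta$.
Hence $r\ge\delta P^{-3/2}$.

Finally, the computation of $a_j$ and $t_j$ remains valid when $e^{-\lambda D}$
is replaced by $\one\{D\le r\}$. Dilating the ball about $x$ gives, for large
$n$,
\[
r(\lambda-1)=\sum_j\{t_j+a_j(1-a_j)|x_j|^2/s'\}\le2P .
\]
So $\rho_{J-1}\le R$, with $R$ depending only on $\delta$.

Combine (\ref{eq:ratio}) and (\ref{eq:ball}), and average over $s'$, whose
interval has a fixed positive probability. This shows that
$\PP(s>\kappa\mid D\le r)$ is uniformly small over the balls with
$1/n\le F(r)\le p_0$, if $p_0$ is small and $n$ is large.Lemma~\ref{le:sample} and (\ref{eq:abel}) give the first claim of (ii).

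For the second claim, take $\kappa<\kappa'<1$ and $q=G^{-1}(1-\alpha)$. Apply
the same argument to $\phi_m=\one\{Z_{m+1}(t)>(\kappa'S_n)^{\vartheta/2}q\}$.
Its mean over these balls is at most
$1-G((\kappa'/\kappa)^{\vartheta/2}q)+o(1)$, which stays below $\alpha$. With
probability tending to one, $U^*_n(t)\le(\kappa'S_n)^{\vartheta/2}q$, and
similarly $L^*_n(t)\ge-(\kappa'S_n)^{\vartheta/2}q$. Then
$\Pi_n(t)\le2G(\kappa'^{\,\vartheta/2}q)-1<1-2\alpha$. Every step applies
unchanged along a subsequence. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abraham, C., Biau, G. \& Cadre, B. (2006). On the kernel rule for
function classification. {\em Ann. Inst. Statist. Math.}, {\bf 58}, 619--633.
\item Antoniadis, A., Paparoditis, E. \& Sapatinas, T. (2005). A functional
wavelet-kernel approach for continuous-time prediction. arXiv:math/0505172.
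\item Borell, C. (1974). Convex measures on locally convex spaces. {\em Ark.
Mat.}, {\bf 12}, 239--252.
\item Bosq, D. (2000). {\em Linear Processes in Function Spaces}. Springer.
\item Brascamp, H.J. \& Lieb, E.H. (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.},
{\bf 22}, 366--389.
\item C\'erou, F. \& Guyader, A. (2006). Nearest neighbor classification in
infinite dimension. {\em ESAIM Probab. Stat.}, {\bf 10}, 340--355.
\item Dembo, A. \& Kontoyiannis, I. (2002). Source coding, large deviations,
and approximate pattern matching. {\em IEEE Trans. Inform. Theory}, {\bf 48},
1590--1615.
\item Dereich, S. (2003). Small ball probabilities around random centers of
Gaussian measures and applications to quantization. {\em J. Theoret. Probab.},
{\bf 16}, 427--449.
\item Donoho, D.L. (1992). Interpolating wavelet transforms. Technical report,
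Stanford University.
\item Ferraty, F. \& Vieu, P. (2006). {\em Nonparametric Functional Data
Analysis}. Springer.
\item Genon-Catalot, V., Jeantheau, T. \& Lar\'edo, C. (2000). Stochastic
volatility models as hidden Markov models and statistical applications.
{\em Bernoulli}, {\bf 6}, 1051--1079.
\item Gy\"orfi, L., Pestov, V.G., Walk, H. \& Weiss, R. (2026). On
$k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
\item Hall, P., Marron, J.S. \& Neeman, A. (2005). Geometric representation of
high dimension, low sample size data. {\em J. R. Statist. Soc. B}, {\bf 67},
427--444.
\item Kalman, R.E. \& Bucy, R.S. (1961). New results in linear filtering and
prediction theory. {\em J. Basic Eng.}, {\bf 83}, 95--108.
\item Lorenz, E.N. (1969). Atmospheric predictability as revealed by naturally
occurring analogues. {\em J. Atmos. Sci.}, {\bf 26}, 636--646.
\item Masry, E. (2005). Nonparametric regression estimation for dependent
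functional data: asymptotic normality. {\em Stochastic Process. Appl.},
{\bf 115}, 155--177.
\item Preiss, D. (1981). Gaussian measures and the density theorem.
{\em Comment. Math. Univ. Carolin.}, {\bf 22}, 181--193.
\item Preiss, D., Riss, E. \& Ti\v ser, J. (2021). A set of positive Gaussian
measure with uniformly zero density everywhere. {\em J. Eur. Math. Soc.},
{\bf 23}, 2439--2466.
\item {\em The Lebesgue differentiation theorem in infinite dimensions}
(2026). Preprint, arXiv:2612.15441.
\item Zamir, R. \& Rose, K. (2001). Natural type selection in adaptive lossy
compression. {\em IEEE Trans. Inform. Theory}, {\bf 47}, 99--111.
\end{list}

\end{document}
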